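# A Short Proof of the SimHash Accuracy Guarantee for Structural Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAN clusters a graph by comparing the similarity score of each edge with a threshold $\varepsilon\in[0,1]$. Tseng, Dhulipala, and Shun proved an accuracy guarantee for replacing cosine scores by SimHash estimates. On a graph with $n$ vertices, $m$ edges, and non-negative weights, and for $\delta\in(0,1)$, any $k\ge \pi^2\ln(nm)/(2\delta^2)$ samples suffice to classify correctly, with probability at least $1-1/n$, every edge whose score lies outside $(\varepsilon-\delta,\ \varepsilon+\sqrt{1-\varepsilon^2}\,\delta)$. Their proof bounds the cosine by a chord and a tangent, and checks two auxiliary inequalities by plotting.

This paper proves the theorem, with the same constants, from Hoeffding's inequality and one line of trigonometry. The proof also allows negative weights, and it covers all thresholds at once if the probability is relaxed to $1-2/n$. Separately, we note a small simplification of their parallel index construction.

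## 1 Introduction

Graph clustering seeks groups of closely related vertices in a network. SCAN [15] is a popular method for this task, and it treats two adjacent vertices as related when their neighborhoods are sufficiently alike. Scoring every edge is expensive, and users often want to try many parameter settings. GS\*-Index [14] therefore stores the scores in an index that serves all settings.

Tseng, Dhulipala, and Shun [12] parallelized this index and proposed building it from SimHash estimates of the scores. Their running time bounds follow by adding up the costs of parallel primitives. Their main analytical result, and the only one with a long proof, is the accuracy guarantee for SimHash [12, Theorem 5.2]. It says that, given enough samples, errors are likely to be confined to edges whose scores lie in a narrow window around the threshold.

The work in that proof comes from a change of scale: SimHash estimates angles, whereas SCAN compares cosines. The proof in [12] shifts the threshold angle by $\pm\delta$, bounds the cosine at each shifted angle by a separate line, and then inverts the cosine. Both shifted angles must be shown to lie in $[0,\pi/2]$. We instead expand the cosine of the edge's own angle around the threshold angle. The resulting inequality holds for all angles, so there are no ranges to check. Table 1 compares the two arguments.

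| | Proof in [12] | This paper |
|---|---|---|
| Probabilistic tools | Hoeffding, union bound | The same |
| Bounds on the cosine | Chord and tangent, by concavity | One chain of inequalities |
| Range checks | Two | None |
| Auxiliary inequalities | One by maximization, two by plotting | None |
| Edge weights | Non-negative | Any real numbers |

**Table 1:** The two proofs. The sample size, window, and success probability are identical.

This paper makes the following contributions:

**(1)** We give a short proof of the SimHash guarantee for any fixed $\varepsilon\in[0,1]$ and arbitrary real weights (Theorem 4.1).

**(2)** We deduce that, with probability at least $1-2/n$, one set of sketches meets the guarantee for all $\varepsilon\in[0,1]$ (Corollary 4.2).

**(3)** As a minor and independent point, we obtain the exact index construction bounds of [12], for graphs without isolated vertices, from one hash table and two sorts (Theorem 5.1).

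## 2 Preliminaries

This section fixes notation and states the two standard facts that the main proof uses.

### 2.1 Graphs and similarity measures

Let $G=(V,E,w)$ be a simple undirected graph with $n$ vertices, $m\ge1$ edges, and weights $w:E\to\mathbb R$. In an unweighted graph, every weight is $1$. The closed neighborhood $\overline N(v)$ consists of $v$ and its neighbors.

We represent $\overline N(v)$ by the non-zero vector $a_v\in\mathbb R^V$ that has entry $1$ at $v$, entry $w(u,v)$ at each neighbor $u$, and entry $0$ elsewhere. The *angle* of an edge $\{u,v\}$ is the angle $\theta\in[0,\pi]$ between $a_u$ and $a_v$. Its *cosine similarity* is

$$\sigma(u,v)=\frac{a_u\cdot a_v}{\|a_u\|\,\|a_v\|}=\cos\theta .$$

### 2.2 Locality-sensitive hashing

SimHash [2] with $k$ samples draws independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^V$. The sketch of $v$ lists the signs of $g_1\cdot a_v,\dots,g_k\cdot a_v$. If the sketches of $u$ and $v$ differ in $X$ positions, then the estimated angle is $\hat\theta=\pi X/k\in[0,\pi]$ and the estimated similarity is $\cos\hat\theta$.

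*Random hyperplanes* [6, Lemma 3.2]: Two non-zero vectors at angle $\theta$ receive different signs from a standard Gaussian vector with probability $\theta/\pi$. Hence $X\sim\mathrm{Binomial}(k,\theta/\pi)$.

*Hoeffding's inequality* [7]: If $X\sim\mathrm{Binomial}(k,p)$ and $t>0$, then each of the events $X/k\ge p+t$ and $X/k\le p-t$ has probability at most $e^{-2kt^2}$.

Taking $t=\delta/\pi$ and $k\ge\pi^2\ln(nm)/(2\delta^2)$ gives, for every edge,

$$\Pr[\hat\theta\ge\theta+\delta]\le\frac1{nm}\qquad\text{and}\qquad\Pr[\hat\theta\le\theta-\delta]\le\frac1{nm}.\tag{1}$$

## 3 Review of SCAN algorithms

### 3.1 SCAN definitions

SCAN has an integer parameter $\mu\ge2$ and a threshold $\varepsilon\in[0,1]$. An edge is *$\varepsilon$-similar* if its score is at least $\varepsilon$. A vertex $v$ is a *core* if at least $\mu$ vertices $u\in\overline N(v)$ satisfy $\sigma(v,u)\ge\varepsilon$. Clusters grow from cores along $\varepsilon$-similar edges.

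The scores thus matter only through their comparisons with $\varepsilon$. We call an edge *correctly classified* if its exact and estimated scores are both at least $\varepsilon$ or both less than $\varepsilon$.

### 3.2 Index-based SCAN

GS\*-Index [14] stores two families of lists. The *neighbor order* of $v$ is $\overline N(v)$ sorted by non-increasing $\sigma(v,\cdot)$. The $\mu$-th score in this list is the *core threshold* of $v$ for $\mu$. The *core order* for $\mu$ lists the vertices with $|\overline N(v)|\ge\mu$ by non-increasing core threshold.

## 4 Approximating similarities

The idea is that a score outside the window forces the edge's angle to be at least $\delta$ away from the threshold angle. An error then requires one of the two deviations in (1). The following statement is Theorem 5.2 of [12] without its assumption that the weights are non-negative.

**Theorem 4.1.** *Let $G$ be an undirected graph with real edge weights, let $\varepsilon\in[0,1]$ and $\delta\in(0,1)$, and estimate the cosine similarities by SimHash with $k\ge\pi^2\ln(nm)/(2\delta^2)$ samples. With probability at least $1-1/n$, every edge whose exact similarity lies outside*

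$$I=\left(\varepsilon-\delta,\ \ \varepsilon+\sqrt{1-\varepsilon^2}\,\delta\right)$$

*is correctly classified.*

*Proof.* Fix an edge with similarity $s=\cos\theta\notin I$. If $s=1$, its endpoints have identical sketches and the estimate is exact, so assume $s<1$.

Let $\phi=\arccos\varepsilon$ and $x=\phi-\theta$, so that $s=\cos(\phi-x)$. Since the cosine is $1$-Lipschitz, $\cos x\le1$, and $\sin x\le|x|$, the addition formula gives

$$\varepsilon-|x|\ \le\ s\ =\ \varepsilon\cos x+\sqrt{1-\varepsilon^2}\,\sin x\ \le\ \varepsilon+\sqrt{1-\varepsilon^2}\,|x|.\tag{2}$$

If $|x|<\delta$, then (2) puts $s$ in $I$. (When $\varepsilon=1$, the strict upper bound is our assumption $s<1$.) Therefore $|\theta-\phi|\ge\delta$.

The edge is misclassified exactly when one of $\theta,\hat\theta$ is at most $\phi$ and the other is not. This requires $\hat\theta\ge\theta+\delta$ if $\theta\le\phi-\delta$, and it requires $\hat\theta\le\theta-\delta$ if $\theta\ge\phi+\delta$. In either case it has probability at most $1/(nm)$, by (1). A union bound over the $m$ edges finishes the proof. $\square$

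A user of an index may choose $\varepsilon$ after seeing earlier clusterings, so it is useful to have a guarantee that does not fix $\varepsilon$ in advance.

**Corollary 4.2.** *For $G$, $\delta$, and $k$ as in Theorem 4.1, with probability at least $1-2/n$ the conclusion of that theorem holds for all $\varepsilon\in[0,1]$ simultaneously.*

*Proof.* Whatever $\varepsilon$ is, the proof above shows that a misclassified edge with similarity outside $I$ has $|\hat\theta-\theta|\ge\delta$. By (1), the probability that any edge has such a deviation is at most $2/n$. $\square$

## 5 Parallel index construction

This section is independent of Section 4. It describes a variant of the construction in [12, Section 4.1] that builds the same index within the same bounds. We assume that $G$ has no isolated vertices, which can never be cores. The number $M=2m+n$ of pairs $(v,u)$ with $u\in\overline N(v)$ then satisfies $M=O(m)$ and $n\le M\le n^2$.

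### 5.1 Parallel primitives

We use the work-span model of [12], with arbitrary forking, concurrent memory access, and unit-cost arithmetic. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$ for some constant $c>0$. We use the following bounds on $M$ items.

- Sums and prefix sums take $O(M)$ work and $O(\log M)$ span [9].
- A hash table with $O(1)$-work lookups can be built in $O(M)$ work and $O(\log^* M)$ span w.h.p. [5].
- Comparison sorting takes $O(M\log M)$ work and $O(\log M)$ span [4].
- Polynomially bounded integers can be sorted in $O(M\log\log M)$ work and $O(\log M)$ span w.h.p. [10], or in $O(M)$ work and $O(M^\gamma)$ span for any constant $\gamma\in(0,1]$ [13].

We write $O(n^{\omega_p})$ for the work of multiplying two $n\times n$ matrices in $O(\log n)$ span.

### 5.2 Computing similarities

Store the $M$ pairs $(v,u)$ in one hash table, with values $a_v(u)$. For an edge $\{u,v\}$ with $|\overline N(u)|\le|\overline N(v)|$, compute $a_u\cdot a_v$ by looking up $(v,z)$ for each $z\in\overline N(u)$ and summing the products, as in [11, 12].

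The charging argument of [3] bounds the lookups. Let $\alpha$ be the arboricity of $G$, the least number of forests covering $E$. Root these forests and charge each edge to its child endpoint. An edge charged to $y$ makes at most $|\overline N(y)|$ lookups, and each $y$ is charged at most $\alpha$ times. There are thus at most $\alpha M=O(\alpha m)$ lookups. Alternatively, one matrix product gives all the inner products.

The norms take $O(M)$ further work, and each score then takes constant work. This includes the Jaccard similarity in an unweighted graph, which is $a_u\cdot a_v/(\|a_u\|^2+\|a_v\|^2-a_u\cdot a_v)$. All of these steps have $O(\log n)$ span w.h.p.

### 5.3 Neighbor order and core order

Sort the $M$ triples $(v,-\sigma(v,u),u)$ lexicographically. The result is the concatenation of the neighbor orders. Prefix sums of the sizes $|\overline N(v)|$ tell each triple its rank $\mu$ within the list of $v$.

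A vertex $v$ has a triple of rank $\mu$ exactly when $|\overline N(v)|\ge\mu$, and that triple carries its core threshold for $\mu$. Sorting the triples $(\mu,-\sigma(v,u),v)$ therefore gives the concatenation of the core orders. Comparing adjacent entries locates the list boundaries. Feeding the first sort into the second in this way removes the degree sort and doubling searches of [12, Algorithm 2].

For unweighted graphs we use integer keys, following [12]. Let $q=\sigma^2$ for cosine similarity and $q=\sigma$ for Jaccard similarity. Each $q\in[0,1]$ is a fraction with denominator at most $n^2$, so distinct values differ by at least $n^{-4}$. Replacing $-\sigma$ by $n^4-\lfloor n^4q\rfloor$ preserves the order and lets us encode each triple as a polynomially bounded integer.

The three sorting bounds, the last with $\gamma=\beta/2$, now give the bounds of [12, Theorems 4.1 and 4.2].

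**Theorem 5.1.** *Let $G$ have arboricity $\alpha$ and no isolated vertices. In the model of Section 5.1, the exact index can be built w.h.p. in*

- *$O((\alpha+\log n)m)$ work and $O(\log n)$ span, for weighted cosine similarity;*
- *$O((\alpha+\log\log n)m)$ work and $O(\log n)$ span, for unweighted cosine or Jaccard similarity;*
- *$O(\alpha m)$ work and $O(n^\beta)$ span for any constant $\beta\in(0,1]$, again for unweighted cosine or Jaccard similarity.*

*In each bound, the term $\alpha m$ may be replaced by $n^{\omega_p}$.*

## 6 Related Work

The closest work is that of Tseng, Dhulipala, and Shun [12], whose proof of the SimHash guarantee is the only one we have found. The statement, its constants, and the outline of a one-sided Hoeffding bound followed by a union bound are theirs. For $\theta\le\phi$, the upper bound in (2) is their tangent line. Our contribution is to derive both ends of the window from (2), evaluated at the edge's own angle, which removes the rest of their geometric argument.

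The probabilistic ingredients are classical. Goemans and Williamson [6] computed the probability that a random hyperplane separates two vectors, and Charikar [2] used it for similarity estimation. Jacques et al. [8, Lemma 2] record the two-sided form of (1). Chakrabarti and Parthasarathy [1] convert a cosine threshold to the angular scale in their sequential tests for hashing.

Combining (1) with the Lipschitz bound alone is a routine argument, but it yields only the symmetric window $(\varepsilon-\delta,\varepsilon+\delta)$. That window is wider than $I$ for every $\varepsilon>0$. The addition formula supplies the missing factor $\sqrt{1-\varepsilon^2}$.

## 7 Conclusion

This paper shows that the SimHash guarantee for approximate SCAN follows from Hoeffding's inequality and the single chain (2). The argument keeps the original constants and needs no assumption on the signs of the weights. With twice the failure probability, it applies to all thresholds in $[0,1]$ at once. A natural next question is whether a comparably short analysis can exploit the lower variance of SimHash on highly similar pairs to reduce the sample size at large thresholds.
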